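# Online PCA by Gradient Descent with Optimal Learning Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online Principal Component Analysis (PCA) when the best $k$-dimensional subspace of $\mathbb R^n$ has compression loss at most $B$. For $2\le k\le n/2$ and $B\ge k^2$, the minimax regret is $\Theta(\sqrt{kB})$, and the Matrix Exponentiated Gradient algorithm attains it. Gradient Descent (GD) is known to have regret $\Omega(k\sqrt B)$ for every constant learning rate. We ask how much of this gap is due to the additive update, and how much to keeping the rate constant.

Almost all of it is due to the rate. If GD lowers its rate in proportion to the shift applied by its own projection step, then its regret is $O(\sqrt{kB\ln k})$. We prove a matching lower bound for every way of choosing the rates, including non-monotone and randomized ones. The price of the additive update is therefore $\Theta(\sqrt{\ln k})$. The same holds for the Follow the Regularized Leader version of GD. Finally, if the exponent 2 in the regularizer of GD is lowered by any small fixed amount, then our learning rate rule attains the minimax regret up to a constant factor.

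**Keywords:** online learning, PCA, loss budget, learning rates, Gradient Descent, lower bounds

## 1. Introduction

PCA compresses points $x_t\in\mathbb R^n$ with a projection matrix $P$ of rank $k$. The compression loss $\|x_t-Px_t\|^2=\operatorname{tr}((I-P)x_tx_t^\top)$ is linear in the complementary projection $I-P$, whose rank is $m=n-k$. In online PCA (Warmuth and Kuzmin, 2008), the algorithm draws a projection $P_t$ before it sees $x_t$. Its expected loss is $\operatorname{tr}(W_tX_t)$, where $W_t=\mathbb E[I-P_t]$ and $X_t=x_tx_t^\top$. The *regret* is its total loss minus the loss of the best fixed subspace. PCA is useful when the latter loss is small, so we express the regret in terms of an upper bound $B$ on it, the *loss budget*.

The matrix $W_t$ is usually updated either additively, by Gradient Descent (GD), or multiplicatively, by the Matrix Exponentiated Gradient (MEG) algorithm. Nie, Kotłowski and Warmuth (2016) compared the two. For $k\le n/2$, both are optimal as a function of the number of trials, but the loss budget separates them. MEG has the optimal regret $O(\sqrt{kB}+k)$, while GD with any constant learning rate has regret $\Omega(k\sqrt B)$ once $B\ge k^2$. They proved the same lower bound for the Follow the Regularized Leader version, FRL-GD.

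The restriction to constant rates looks harmless. For linear losses, varying rates ordinarily serve to adapt to an unknown horizon or budget, and they recover the worst-case bound of the best constant rate. Here the constant rate may already depend on $B$. Nevertheless, we ask:

*What is the smallest regret that GD can guarantee if it may choose its learning rates in any way?*

The answer is $\Theta(\sqrt{kB\ln k})$. Varying the rate gains a polynomial factor in the worst case, and yet no choice of rates reaches the regret of MEG.

### 1.1 Related Work and Our Contribution

The closest work is that of Nie et al. (2016), who note that no budget dependent upper bound was known for GD. The standard analysis (Zinkevich, 2003; Arora et al., 2013) depends on $\sum_t\|X_t\|_F^2$, which can be arbitrarily large even when $B=0$. Small-loss bounds for smooth losses (Srebro et al., 2010) need the gradient to vanish with the loss, which fails here. Recent small-loss bounds for linear losses on $\ell_p$ balls (Mayo, 2026) concern uniformly convex domains, whereas ours has flat faces.

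Letting the inverse learning rate grow with an observed quantity is a familiar idea (Auer et al., 2002; de Rooij et al., 2014; Ito et al., 2024). Our rule is of this kind, and the quantity it observes is the Lagrange multiplier of the trace constraint. In offline smooth optimization, varying step sizes are known to improve the worst-case rate of GD (Altschuler and Parrilo, 2025), by a different mechanism.

Lower bounds for GD in terms of the number of trials appear in Streeter and McMahan (2010), for non-increasing rates, and in Gupta et al. (2026). Orabona and Pál (2018) and Fang et al. (2022) study how varying rates can harm mirror descent. These results do not determine the budget dependent regret of GD.

Throughout the paper we write
$$r=\min\{k,m\},\qquad \Lambda=\ln(1+r).$$
Our contributions are the following.

1. We give explicit non-increasing learning rates with which GD and FRL-GD have regret $O(\sqrt{kB\Lambda}+k\Lambda)$. This holds for all positive semidefinite instances of spectral norm at most one.
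2. For $B\ge k\Lambda$, we prove an $\Omega(\sqrt{kB\Lambda})$ lower bound for every learning rate rule. It holds for GD for all $m$, and for FRL-GD for $m\ge2$. The exception is necessary: for $m=1$, FRL-GD with random rates can simulate MEG.
3. We show that the constant-rate lower bound of Nie et al. for GD is tight when $B\ge k^2$, and that it extends to every schedule fixed in advance.
4. With the regularizer $\operatorname{tr}W^{1+1/p}$, where $1<p\le2$, our rule gives regret $O(\sqrt{kB/(p-1)}+k/(p-1))$. For fixed $p$ and $k\le n/2$ this is optimal. GD is the case $p=1$.

With standard basis vectors as data, online PCA is online caching with cache size $k$, and GD is the policy of Paschos et al. (2019). Our bounds apply there, with $B$ bounding the number of misses of the best static cache.

### 1.2 Outline of the Paper

Section 2 defines the algorithms and the learning rate rules. Section 3 states the upper bounds and compares them, and Section 4 states the lower bounds. Section 5 lists what remains open. The longer proofs are in the appendices.

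## 2. The Online Algorithms

Let $1\le k<n$. The parameter set $\mathcal W_m$ consists of the symmetric matrices with $0\preceq W\preceq I$ and $\operatorname{tr}W=m$. Each of them is a mixture of projection matrices of rank $m$ (Warmuth and Kuzmin, 2008).

In trial $t$ the algorithm chooses $W_t\in\mathcal W_m$ and then receives an instance $0\preceq X_t\preceq I$. Such instances are called *$L_\infty$-bounded*. They are *$L_1$-bounded* if also $\operatorname{tr}X_t\le1$, as is the case for $X_t=x_tx_t^\top$ with $\|x_t\|\le1$. Let $C_t=X_1+\dots+X_t$, and let $U$ be a projection of rank $m$ that minimizes $\operatorname{tr}(UC_T)$. The regret is
$$\mathcal R=\sum_{t=1}^T\operatorname{tr}(W_tX_t)-\operatorname{tr}(UC_T).$$
A sequence of any length has *budget* $B$ if $\operatorname{tr}(UC_T)\le B$.

Scalar functions act on symmetric matrices through their eigenvalues. Let $\operatorname{clip}(z)=\min\{1,\max\{0,z\}\}$. The Frobenius projection onto $\mathcal W_m$ is $\Pi(Y)=\operatorname{clip}(Y+\gamma I)$, where the *shift* $\gamma$ is any number that makes the trace equal to $m$ (Arora et al., 2013). The two versions of gradient descent are
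$$\text{GD:}\quad W_1=\tfrac mnI,\quad W_{t+1}=\Pi(W_t-\eta_tX_t),\qquad\qquad \text{FRL-GD:}\quad W_t=\Pi(-\eta_tC_{t-1}).$$

A *learning rate rule* chooses each $\eta_t\ge0$ from $n$, $k$, $B$, internal random bits, and all instances received before $\eta_t$ is used. In particular, the rate $\eta_t$ of GD may depend on $X_t$.

**Power updates.** We analyze GD as the case $p=1$ of a family $\mathrm{GD}_p$, $1\le p\le2$. It starts at $W_1=\frac mnI$, writes $Z_t=W_t^{1/p}$, and updates as follows:
$$\begin{aligned}&\text{Descent step:}&&Y_t=Z_t-\eta_tX_t,\\&\text{Projection step:}&&Z_{t+1}=\operatorname{clip}(Y_t+\gamma_tI).\end{aligned}\tag{2.1}$$
Here $\gamma_t$ is the *smallest non-negative* shift for which $\operatorname{tr}Z_{t+1}^p=m$. It exists and lies in $[0,\eta_t]$, because $Y_t\preceq Z_t\preceq Y_t+\eta_tI$. This is mirror descent with the regularizer $F(W)=\frac p{p+1}\operatorname{tr}W^{1+1/p}$. Such tempered updates are a known interpolation between additive and multiplicative ones (see Amid and Warmuth, 2020).

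**The rule for GD and $\mathrm{GD}_p$.** Given $\eta_1>0$ and $0\le\varepsilon\le\frac12$, set
$$\eta_{t+1}=\frac{\eta_t}{1+\varepsilon\gamma_t}.\tag{2.2}$$
The projection step computes $\gamma_t$ anyway, so the rule adds constant work per trial.

**The rule for FRL-GD.** Given $b\ge2$ and $0<\varepsilon\le\frac12$, let
$$\eta_t=\max\big\{\eta:\ \operatorname{tr}\operatorname{clip}\big(\tfrac1\varepsilon I-\eta(C_{t-1}+bI)\big)=m\big\}.\tag{2.3}$$
The trace falls continuously from $n$ to $0$ as $\eta$ grows from $0$, so $\eta_t$ is well defined and positive. For $\eta=\eta_t$, the clipped matrix in (2.3) is $\Pi(-\eta_tC_{t-1})=W_t$.

**Known bounds.** We use three published results.

* **(K1)** Loss MEG has regret at most $\sqrt{2Bm\ln\frac nm}+m\ln\frac nm\le\sqrt{2kB}+k$ (Warmuth and Kuzmin, 2008; Nie et al., 2016, Equations 3.3 and 3.4).
* **(K2)** Every algorithm has worst-case regret $\Omega(\sqrt{Bm\ln\frac nm}+m\ln\frac nm)$, even on instances of the form $e_ie_i^\top$ (Nie et al., 2016, Theorem 5.6).
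* **(K3)** For $k\le n/2$ and any constant rate $\eta\ge0$, both GD and FRL-GD have worst-case regret $\Omega(\min\{B,k\sqrt B\})$ on such instances (Nie et al., 2016, Theorems 4.1 and 4.3).

## 3. Upper Bounds on the Regret

All upper bounds in this section hold for every sequence of $L_\infty$-bounded instances with budget $B$.

### 3.1 Upper Bounds on the Regret of GD, FRL-GD, and the Power Updates

We first explain the rule (2.2). GD incurs regret in two ways. If its distance from the comparator is $d=\operatorname{tr}(U(I-W))$, then closing this distance costs about $d/\eta$. In addition, a shift $\gamma$ puts weight back on up to $k$ directions that GD has already abandoned, and the adversary can collect this weight, about $k\gamma$, without spending any budget.

A constant rate must guard against $d\approx r$ and against a total shift of about $\eta B$. These two dangers do not occur together. The shift also moves $W$ towards $U$, so sustaining a shift $\gamma$ at distance $d$ costs the adversary about $\gamma\max\{1,d\}/\eta$ of its budget. It is therefore safe to start with a large rate and to lower it as the shifts accumulate. Under (2.2) the rate decays exponentially in the total shift, and it falls by a factor of $O(r)$ overall. This is the source of the factor $\Lambda$.

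The usual bound $\eta\|X_t\|_F^2$ on the effect of one step is too weak for this argument. We replace it with the following inequality, proved in Appendix A. The matrices in it need not commute.

**Lemma 3.1** *Let $1\le p\le 2$, $g(z)=\operatorname{clip}(z)^p$ and $h(z)=\max\{z,0\}^p$. For symmetric $Z$, $0\preceq X\preceq I$ and $\eta\ge0$,*
$$\operatorname{tr}\big((g(Z)-g(Z-\eta X))X\big)\le2\big(\operatorname{tr}h(Z)-\operatorname{tr}h(Z-\eta X)\big).$$

**Theorem 3.2** *Let $B\ge4k\Lambda$. GD with rule (2.2), $\varepsilon=\sqrt{k\Lambda/B}$ and $\eta_1=r/(\varepsilon B)$ has regret at most $15\sqrt{kB\Lambda}$.*

**Theorem 3.3** *Let $B\ge4k\Lambda$. FRL-GD with rule (2.3), $\varepsilon=\sqrt{k\Lambda/B}$ and $b=B/r$ has regret at most $19\sqrt{kB\Lambda}$.*

For $p>1$, a shift restores less weight to the abandoned directions, and the logarithm disappears.

**Theorem 3.4** *Let $1<p\le2$ and $B\ge4k/(p-1)$. $\mathrm{GD}_p$ with rule (2.2), $\varepsilon=\sqrt{k/((p-1)B)}$ and $\eta_1=k/(\varepsilon B)$ has regret at most $27\sqrt{kB/(p-1)}$.*

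Theorems 3.2 and 3.4 are proved in Appendix B, and Theorem 3.3 in Appendix C. A smaller budget can be rounded up to the stated threshold, which gives the additive terms in Section 1.1. The proofs for GD and $\mathrm{GD}_p$ work from any initial matrix in $\mathcal W_m$. If $B$ is unknown, the doubling trick therefore only has to reset the learning rate.

### 3.2 Comparison with Constant Rates and Fixed Schedules

The same analysis with $\varepsilon=0$ bounds the regret for a constant rate.

**Theorem 3.5** *GD with the constant rate $\eta=\frac12\sqrt{r/(kB)}$ has regret at most $4\sqrt{krB}+4kr$. If $k\le n/2$, then GD with any deterministic sequence of rates fixed in advance has worst-case regret $\Omega(\min\{B,k\sqrt B\})$ on $L_1$-bounded instances.*

**Proof** The upper bound is proved in Appendix B. For the lower bound, consider an instance $e_ie_i^\top$ and a diagonal parameter matrix. The shift is at most 1, since a shift of 1 raises the other $n-1\ge m$ weights to 1. Hence all rates $\eta\ge2$ set the $i$-th weight to zero and give the same update.

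Choose a subsequence of trials along which $\min\{\eta_t,2\}$ converges, say to $\eta$. Take the finite sequence that (K3) provides for the constant rate $\eta$, and present it far out along this subsequence. In all other trials present the zero instance, which leaves the parameter unchanged. The regret on a fixed finite sequence is continuous in the rates, so the claim follows. ∎

Feedback from the data is thus necessary for the improvement in Theorem 3.2. Table 3.1 summarizes the results.

| Algorithm | Learning rates | Best worst-case regret | Source |
|---|---|---|---|
| GD | constant or fixed in advance | $\Theta(k\sqrt B)$ | (K3), Theorem 3.5 |
| FRL-GD | constant | $\Omega(k\sqrt B)$ | (K3) |
| GD | any rule | $\Theta(\sqrt{kB\ln k})$ | Theorems 3.2, 4.1 |
| FRL-GD | any rule | $\Theta(\sqrt{kB\ln k})$ | Theorems 3.3, 4.2 |
| $\mathrm{GD}_p$, fixed $p\in(1,2]$ | rule (2.2) | $\Theta(\sqrt{kB})$ | Theorem 3.4, (K2) |
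| Loss MEG | constant | $\Theta(\sqrt{kB})$ | (K1), (K2) |

Table 3.1: Budget dependent regret for $2\le k\le n/2$ and $B\ge k^2$.

## 4. Lower Bounds for All Learning Rate Rules

The lower bounds use only the instances $e_ie_i^\top$. The parameter matrices are then diagonal, and online PCA becomes the problem of choosing $m$ out of $n$ experts. Each hard sequence is fixed before the game and does not depend on the random bits of the rule.

### 4.1 Lower Bound on the Regret of GD

**Theorem 4.1** *Let $B\ge k\Lambda$. For every learning rate rule there is a sequence of instances $e_ie_i^\top$ with budget $B$ on which GD has expected regret $\Omega(\sqrt{kB\Lambda})$.*

GD cannot raise one weight without raising all small weights by as much. If the adversary keeps collecting the small weights, then GD pays about $k$ times the *largest* increase of any weight. This price is the same whether few or many experts are in contention.

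Consequently, $j$ pairs of contending experts can force regret $\Omega(\sqrt{kB'})$ with budget $B'$, for every $j$ up to order $r$. The adversary plays this game $\Theta(\Lambda)$ times, halving $j$ each time, with $B'\approx B/\Lambda$. The proof is in Appendix D. Within each game it uses random blocks of identical losses, as do lower bounds for experts with switching costs (Geulen et al., 2010).

### 4.2 Lower Bound on the Regret of FRL-GD

FRL-GD can move all its weights at once by changing its rate, so it needs a different argument.

**Theorem 4.2** *Let $m\ge2$ and $B\ge k\Lambda$. For every learning rate rule there is a sequence of instances $e_ie_i^\top$ with budget $B$ on which FRL-GD has expected regret $\Omega(\sqrt{kB\Lambda})$.*

The adversary keeps a few experts at a slightly smaller loss than a large cluster of experts. A small rate fails to favor these few. A large rate makes the weights inside the cluster oscillate, which is also costly. We express this dilemma as a linear inequality, so that it survives averaging over random rates. The proof is in Appendix E.

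**Corollary 4.3** *Let $B\ge k\Lambda$. For both $L_1$-bounded and $L_\infty$-bounded instances, the best worst-case expected regret of GD over all learning rate rules is $\Theta(\sqrt{kB\Lambda})$. The same holds for FRL-GD if $m\ge2$.*

The condition $m\ge2$ cannot be dropped.

**Proposition 4.4** *For $m=1$, some randomized rule gives FRL-GD expected regret at most $\sqrt{2B\ln n}+\ln n$.*

**Proof** Let $C=C_{t-1}$ and $\tau(\theta)=\operatorname{tr}(\theta I-C)_+$, where $z_+=\max\{z,0\}$. If $\tau(\theta)>0$, then the rate $1/\tau(\theta)$ gives $W_t=(\theta I-C)_+/\tau(\theta)$. Fix $\alpha>0$ and draw $\theta$ with density proportional to $e^{-\alpha\theta}\tau(\theta)$. Since $\int(\theta-\lambda)_+e^{-\alpha\theta}d\theta=\alpha^{-2}e^{-\alpha\lambda}$, we get $\mathbb E[W_t]=e^{-\alpha C}/\operatorname{tr}e^{-\alpha C}$. For $m=1$ this is the parameter of Loss MEG with rate $\alpha$, so (K1) applies. ∎

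In the same setting, Theorem 4.1 shows that GD has regret $\Omega(\sqrt{nB})$ under every rule once $B\ge n$.

## 5. Conclusion

For $2\le k\le n/2$ and $B\ge k^2$, the factor $\sqrt k$ that separates GD from MEG shrinks to $\sqrt{\ln k}$ when the learning rate responds to the projection step. No rule removes the remaining factor, but any small fixed decrease in the exponent of the regularizer does.

We have not optimized constants, and our bounds match only for $B\ge k\Lambda$. For smaller budgets and $k\le n/2$, the best regret of GD lies between $\Omega(\sqrt{kB}+k)$ and $O(k\Lambda)$, and we leave its order open. We also do not know whether negative learning rates, which our definition excludes, can remove the logarithm.

## Appendix A. Proof of Lemma 3.1

Let $h'\ge0$ be the right derivative of the convex function $h$. For $\alpha\ge\beta$ we have $0\le g(\alpha)-g(\beta)\le h(\alpha)-h(\beta)\le h'(\alpha)(\alpha-\beta)$. Hence for all real $\alpha,\beta$,
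$$(g(\alpha)-g(\beta))(\alpha-\beta)\le(h'(\alpha)+h'(\beta))(\alpha-\beta)^2.$$

We expand in two eigenbases, as in the usual proof of Klein's inequality. Let $\delta>0$, and take eigendecompositions $A=\sum_i\alpha_iu_iu_i^\top$ and $A'=A-\delta X=\sum_j\beta_jv_jv_j^\top$. Then $\delta\,u_i^\top Xv_j=(\alpha_i-\beta_j)u_i^\top v_j$, and therefore
$$\begin{aligned}\delta\operatorname{tr}\big((g(A)-g(A'))X\big)&=\sum_{i,j}(g(\alpha_i)-g(\beta_j))(\alpha_i-\beta_j)(u_i^\top v_j)^2\\&\le\delta^2\sum_{i,j}(h'(\alpha_i)+h'(\beta_j))(u_i^\top Xv_j)^2\\&=\delta^2\operatorname{tr}\big((h'(A)+h'(A'))X^2\big)\le\delta^2\operatorname{tr}\big((h'(A)+h'(A'))X\big).\end{aligned}$$
By Jensen's inequality and convexity,
$$\operatorname{tr}h(A+\delta X)\ge\sum_ih(\alpha_i+\delta u_i^\top Xu_i)\ge\operatorname{tr}h(A)+\delta\operatorname{tr}(h'(A)X),$$
and the same holds for $A'$. Put $\phi(s)=\operatorname{tr}h(Z-sX)$ and $A=Z-sX$. The two displays give
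$$\operatorname{tr}\big((g(Z-sX)-g(Z-(s+\delta)X))X\big)\le\phi(s-\delta)-\phi(s+\delta).$$
For $\eta>0$, take $\delta=\eta/N$ and sum over $s=0,\delta,\dots,\eta-\delta$. The left sides add up to the left side of the lemma. The right sides add up to $\phi(-\delta)+\phi(0)-\phi(\eta-\delta)-\phi(\eta)$, which tends to $2(\phi(0)-\phi(\eta))$ as $N\to\infty$. ∎

## Appendix B. Proofs of the Upper Bounds for GD and the Power Updates

Let $\Delta$ be the Bregman divergence of $F$, and put
$$u_t=\operatorname{tr}(UX_t),\qquad d_t=\operatorname{tr}(U(I-Z_t)),\qquad\Delta_t=\Delta(U,W_t).$$
Since $\nabla F(W_t)=Z_t$, we have $\Delta_t=\frac{pm}{p+1}+\frac1{p+1}\operatorname{tr}Z_t^{p+1}-\operatorname{tr}(UZ_t)$. Using $\operatorname{tr}Z_t^{p+1}\le m$ and $Z_t\succeq W_t$, we obtain
$$0\le\Delta_t\le d_t\le\operatorname{tr}(U(I-W_t))\le r.\tag{B.1}$$

**Lemma B.1** *Every step of (2.1) satisfies the following, with the convention $0^0=1$:*
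$$\gamma_t\max\{1,d_{t+1}\}\le\eta_tu_t+d_t-d_{t+1},\tag{B.2}$$
$$\operatorname{tr}((W_t-W_{t+1})X_t)\le2p(\eta_tu_t+d_t-d_{t+1})+2p\gamma_tk^{1/p}(p\,d_{t+1})^{1-1/p},\tag{B.3}$$
$$\eta_t\big(\operatorname{tr}(W_{t+1}X_t)-u_t\big)\le\Delta_t-\Delta_{t+1}.\tag{B.4}$$

**Proof** Let $1\ge y_1\ge\dots\ge y_n$ be the eigenvalues of $Y_t$, and let $z_i=\operatorname{clip}(y_i+\gamma_t)$. The matrix $G=Z_{t+1}-Y_t$ has eigenvalues $z_i-y_i\ge0$. They are non-decreasing in $i$, because clip is 1-Lipschitz. Moreover,
$$\operatorname{tr}(UG)=\eta_tu_t+d_t-d_{t+1}.$$

*Proof of (B.2).* At most $m-1$ indices satisfy $y_i+\gamma_t>1$. If $\gamma_t=0$ there are none. If $\gamma_t>0$ and there were $m$ of them, then a slightly smaller shift would still give trace $m$, contrary to the minimality of $\gamma_t$.

Let $Q$ be the projection onto the eigenvectors with $y_i+\gamma_t\le1$. Then $G\succeq\gamma_tQ$. Since $Q$ has rank at least $k+1$, we have $\operatorname{tr}(UQ)\ge\operatorname{tr}Q-\operatorname{tr}(I-U)\ge1$. Since $Q\succeq I-Z_{t+1}$, we also have $\operatorname{tr}(UQ)\ge d_{t+1}$. This proves (B.2).

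*Proof of (B.3).* We have $W_t=g(Z_t)$ and $W_{t+1}\succeq g(Y_t)$. Also $\operatorname{tr}h(Z_t)=m=\sum_ih(z_i)$. By Lemma 3.1, the left side of (B.3) is at most $2\sum_i(h(z_i)-h(y_i))$.

For $i\le m$ we use $h(z_i)-h(y_i)\le p(z_i-y_i)$. These differences $z_i-y_i$ are the $m$ smallest eigenvalues of $G$, so their sum is at most $\operatorname{tr}(UG)$.

For $i>m$ we use $h(z_i)-h(y_i)\le p\gamma_tz_i^{p-1}$. This is clear if $z_i=0$, and otherwise it follows from convexity and $z_i-y_i\le\gamma_t$. Hölder's inequality gives $\sum_{i>m}z_i^{p-1}\le k^{1/p}(\sum_{i>m}z_i^p)^{1-1/p}$. The numbers $z_i^p$ with $i>m$ are the $k$ smallest eigenvalues of $W_{t+1}$, so
$$\sum_{i>m}z_i^p\le\operatorname{tr}((I-U)W_{t+1})=\operatorname{tr}(U(I-W_{t+1}))\le p\,d_{t+1}.$$
The last step uses $1-z^p\le p(1-z)$. This proves (B.3).

*Proof of (B.4).* An eigenvalue of $G-\gamma_tI$ is positive only where $z_i=0$, and negative only where $z_i=1$. Since $0\preceq U\preceq I$ and $\operatorname{tr}U=\operatorname{tr}W_{t+1}$, it follows that
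$$\operatorname{tr}((W_{t+1}-U)G)=\operatorname{tr}((W_{t+1}-U)(G-\gamma_tI))\le0.$$
Now $\eta_tX_t=Z_t-Z_{t+1}+G$. So the left side of (B.4) is at most
$$\operatorname{tr}((W_{t+1}-U)(Z_t-Z_{t+1}))=\Delta_t-\Delta_{t+1}-\Delta(W_{t+1},W_t)\le\Delta_t-\Delta_{t+1}.\qquad∎$$

We now sum over the trials. Let $a_t=1/\eta_t$, so that rule (2.2) reads $a_{t+1}-a_t=\varepsilon a_t\gamma_t$. Define
$$\Gamma=\sum_{t=1}^T\gamma_t,\qquad M=\sum_{t=1}^Ta_t\gamma_t\max\{1,d_{t+1}\}.$$
For any numbers $0\le e_t\le d_t$, summation by parts gives
$$\sum_{t=1}^Ta_t(e_t-e_{t+1})\le a_1e_1+\sum_{t=1}^T(a_{t+1}-a_t)e_{t+1}\le a_1r+\varepsilon M.\tag{B.5}$$
Multiply (B.2) by $a_t$, sum, and apply (B.5) with $e_t=d_t$. This gives $M\le B+a_1r+\varepsilon M$, and hence
$$M\le2(B+a_1r).\tag{B.6}$$
Next multiply (B.4) by $a_t$, add (B.3), sum, and apply (B.5) with $e_t=\Delta_t$. The result is
$$\mathcal R\le a_1r+\varepsilon M+2p(\eta_1B+r)+2pk^{1/p}\sum_t\gamma_t(p\,d_{t+1})^{1-1/p}.\tag{B.7}$$
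For $p=1$ the last term is $2k\Gamma$.

**Proof of Theorem 3.2** Let $\rho=\sqrt{kB\Lambda}=\varepsilon B=k\Lambda/\varepsilon$. The assumption on $B$ gives $\varepsilon\le\frac12$ and $\rho\ge2k\Lambda\ge k$. Thus $a_1r=\rho$ and $\gamma_t\le\eta_1\le1$, and (B.6) gives $M\le3B$. It follows that
$$\frac{a_{T+1}}{a_1}\le1+\frac{\varepsilon M}{a_1}\le1+3r\le(1+r)^2.$$
Since $\ln(1+x)\ge\frac23x$ on $[0,\frac12]$, we get
$$\Gamma\le\frac3{2\varepsilon}\ln\frac{a_{T+1}}{a_1}\le\frac{3\Lambda}\varepsilon.\tag{B.8}$$
Also, because $\Lambda\ge\ln2$,
$$2\eta_1B+2r\le\frac{2k}\varepsilon+2k\le\frac{3\rho}\Lambda\le5\rho.\tag{B.9}$$
So (B.7) gives $\mathcal R\le\rho+3\rho+5\rho+6\rho=15\rho$. ∎

**Proof of Theorem 3.4** Let $\rho=\sqrt{kB/(p-1)}=\varepsilon B=k/(\varepsilon(p-1))$. Now $\varepsilon\le\frac12$, $\rho\ge2k$, $a_1r\le\rho$, $M\le3B$, $\gamma_t\le1$ and $\eta_1B=k/\varepsilon\le\rho$.

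For $0\le x\le\frac12$, Bernoulli's inequality gives $1-(1+x)^{1-p}\ge(p-1)\frac x{1+x}\ge\frac{p-1}3x$. Taking $x=\varepsilon\gamma_t$ and telescoping,
$$k\sum_t\gamma_ta_t^{1-p}\le\frac{3k}{\varepsilon(p-1)}\sum_t\big(a_t^{1-p}-a_{t+1}^{1-p}\big)\le3\rho\,a_1^{1-p}.$$
By Hölder's inequality,
$$k^{1/p}\sum_t\gamma_td_{t+1}^{1-1/p}\le M^{1-1/p}\Big(k\sum_t\gamma_ta_t^{1-p}\Big)^{1/p}\le(3\eta_1B)^{1-1/p}(3\rho)^{1/p}\le3\rho.$$
Since $2p\cdot p^{1-1/p}\le4\sqrt2$, (B.7) gives $\mathcal R\le\rho+3\rho+6\rho+12\sqrt2\rho\le27\rho$. ∎

**Proof of the upper bound in Theorem 3.5** Take $p=1$ and $\varepsilon=0$. Summing (B.2) gives $\Gamma\le\eta B+r$. By (B.7), $\mathcal R\le r/\eta+4k(\eta B+r)=4\sqrt{krB}+4kr$. ∎

## Appendix C. Proof of Theorem 3.3

Let $\rho=\varepsilon B$ and $a_t=1/\eta_t$ as before. Note that $b=B/r\ge4\Lambda>2$ and
$$a_1=\frac{\varepsilon b}{1-\varepsilon m/n}\in[\varepsilon b,\,2\varepsilon b].$$
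From $C_{t-1}+bI\preceq C_t+bI\preceq(1+\frac1b)(C_{t-1}+bI)$ we get $a_t\le a_{t+1}\le(1+\frac1b)a_t$. In this appendix we *define* $\gamma_t$ by $a_{t+1}=a_t(1+\varepsilon\gamma_t)$, so that $0\le\varepsilon\gamma_t\le\frac12$. Again $\Gamma=\sum_t\gamma_t$.

Let $\lambda_{t,1}\le\dots\le\lambda_{t,n}$ be the eigenvalues of $C_t$. Each is non-decreasing in $t$, and $\sum_{i\le m}\lambda_{T,i}\le B$. The matrices $Z_t=\frac1\varepsilon I-\eta_t(C_{t-1}+bI)$ and $Y_t=Z_t-\eta_tX_t$ have eigenvalues
$$z_{t,i}=\tfrac1\varepsilon-\eta_t(\lambda_{t-1,i}+b),\qquad y_{t,i}=\tfrac1\varepsilon-\eta_t(\lambda_{t,i}+b),$$
and $W_t=\operatorname{clip}(Z_t)$.

**Growth of the inverse rate.** Let $N_t$ be the number of indices $i\le m$ with $z_{t+1,i}\le1$. The maximality of $\eta_{t+1}$ implies $N_t\ge1$. Index $i$ is counted only while $a_{t+1}\le\varepsilon(\lambda_{T,i}+b)/(1-\varepsilon)$, and this threshold is at least $a_1$. Therefore
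$$\begin{aligned}\sum_t(a_{t+1}-a_t)N_t&\le\sum_{i\le m}\Big(\frac{\varepsilon(\lambda_{T,i}+b)}{1-\varepsilon}-a_1\Big)\\&\le2\varepsilon B+\frac{\varepsilon^2b\,mk/n}{(1-\varepsilon)(1-\varepsilon m/n)}\le4\rho,\end{aligned}\tag{C.1}$$
where we used $mk/n\le r$. In particular, $a_{T+1}/a_1\le1+4r\le(1+r)^3$. As in (B.8), this gives $2k\Gamma\le9\rho$.

**Loss of the updated parameters.** Let $V(W)=\operatorname{tr}(W-W^2)$. The matrix $W_{t+1}$ minimizes $\operatorname{tr}(WC_t)-\frac12a_{t+1}V(W)$ over $\mathcal W_m$. Call the minimum $\Phi_t$. Evaluating the previous objective at $W_{t+1}$ gives
$$\Phi_t-\Phi_{t-1}\ge\operatorname{tr}(W_{t+1}X_t)-\tfrac12(a_{t+1}-a_t)V(W_{t+1}).$$
The eigenvalues $w_i=\operatorname{clip}(z_{t+1,i})$ sum to $m$, so
$$V(W_{t+1})\le\sum_{i\le m}(1-w_i)+\sum_{i>m}w_i=2\sum_{i\le m}(1-w_i)\le2N_t.$$
Also $\Phi_T\le\operatorname{tr}(UC_T)$, because $V(U)=0$, and $-\Phi_0=\frac12a_1mk/n\le\rho$. With (C.1) we obtain
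$$\sum_t\operatorname{tr}(W_{t+1}X_t)-\operatorname{tr}(UC_T)\le5\rho.\tag{C.2}$$

**Effect of the updates.** The matrices $Z_{t+1}\succeq Y_t$ commute, so $W_{t+1}\succeq\operatorname{clip}(Y_t)$. Lemma 3.1 with $p=1$ gives
$$\operatorname{tr}((W_t-W_{t+1})X_t)\le2\sum_i\big(h(z_{t,i})-h(y_{t,i})\big).$$
For $i\le m$ the summand is at most $\eta_1(\lambda_{t,i}-\lambda_{t-1,i})$. Over all trials and all $i\le m$, these terms total at most $\eta_1B\le k/\varepsilon$.

For $i>m$ we have $h(z_{t+1,i})-h(y_{t,i})\le\gamma_t$. This is clear if $z_{t+1,i}\le0$, and otherwise
$$z_{t+1,i}-y_{t,i}=\varepsilon\gamma_t\,\eta_{t+1}(\lambda_{t,i}+b)\le\gamma_t.$$
By telescoping, the summands of such an index total at most $h(z_{1,i})+\Gamma\le1+\Gamma$. Using (B.9),
$$\sum_t\operatorname{tr}((W_t-W_{t+1})X_t)\le\frac{2k}\varepsilon+2k+2k\Gamma\le14\rho.$$
Adding (C.2) gives $\mathcal R\le19\rho$. ∎

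## Appendix D. Proof of Theorem 4.1

We first fix conventions for both lower bounds. To *hit* expert $i$ is to present $e_ie_i^\top$. A *pass* over a set of experts hits each member once. The *weight* of an expert is its diagonal entry in the parameter matrix, and the weight of a set is the sum of the weights of its members.

If $k<2^{10}$, then both theorems follow from (K2), since $m\ln\frac nm\ge\ln2$ and $k\Lambda$ is bounded. So assume $k\ge2^{10}$. Let $q$ be the largest power of two that is at most $2^{-10}k$. Let $j_1$ be the largest power of two that is at most $\min\{q,\max\{1,m/2\}\}$. There will be $S=1+\log_2j_1$ phases. Put $j_s=2^{1-s}j_1$ for $s\le S$, and $j_{S+1}=0$. Since $2^{-11}r\le j_1\le r$,
$$q=\Omega(k),\qquad S=\Omega(\Lambda),\qquad S\le3\Lambda,\qquad j_s-j_{s+1}\ge j_s/2.\tag{D.1}$$

When an expert is hit, GD changes every other weight $w$ to $\min\{1,w+\gamma_t\}$. The total weight is constant, so the weight of the hit expert does not increase. This has two consequences, whatever the rates are.

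* **(F1)** While only members of a set are hit, the weight of the set does not increase. A pass over a set costs at least the weight of the set at the start of the pass.
* **(F2)** If a non-empty set is not hit during an interval, then no weight rises over this interval by more than the average weight of the set at its end.

For (F2), note that no weight rises by more than $\min\{1,\sum\gamma_t\}$, and that each member of the set ends with at least this weight.

**The sequence.** In phase $s$, write $j=j_s$ and $\nu=q/j$. There are $j$ *active pairs*, each with a left and a right member, together with $m-j$ *frozen* experts and $k-j$ *sinks*. The phase has $N=\lfloor B/(qS)\rfloor\ge341$ blocks. In each block, a fair coin selects the left or the right members of the active pairs. The block then has two parts:

1. the *attack*, which is $\nu$ passes over the selected side;
2. the *drain*, which is $\nu$ passes over the sinks.

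After the phase, the pairs numbered $j_{s+1}+1,\dots,j_s$ retire. In each of them, the member on the side that was selected less often in this phase becomes frozen, with ties broken to the left. The other member becomes a sink.

**Loss of the comparator.** We compare with the $m$ experts that are frozen at the end. In phase $s$, exactly $j$ of them are active and the others are not hit. Their loss in the phase is at most $j\nu N=qN$, so every outcome has budget $B$.

Let $\xi$ be a sum of $N$ independent random signs. By Hölder's inequality, $\mathbb E|\xi|\ge(\mathbb E\xi^2)^{3/2}/(\mathbb E\xi^4)^{1/2}\ge\sqrt{N/3}$. A comparator expert that retires after phase $s$ has expected loss $\nu(N-\mathbb E|\xi|)/2$ in that phase. One that retires later is determined by later coins, so its expected loss in phase $s$ is $\nu N/2$. By (D.1), the expected loss of the comparator in each phase is at most
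$$\frac{qN}2-\frac q4\sqrt{N/3}.\tag{D.2}$$

**Loss of GD.** Fix a block, and let $\zeta$ be the loss of GD in its drain. Let $\sigma_i$ be the weight of the sinks at the start of the $i$-th drain pass, and let $\sigma_{\nu+1}$ be their weight at the end of the block. By (F1),
$$\zeta\ge\sigma_1+\dots+\sigma_\nu\ge\nu\sigma_{\nu+1}.\tag{D.3}$$

Let $v$ be the weight gained by the unselected side during the attack, plus the weight gained by all active experts during the drain. By (F2), the first gain is at most $j\sigma_1/(k-j)\le2j\zeta/k$.

To bound the second gain, split the $i$-th drain pass into two halves, each of which hits at least $k/3$ sinks. During each half, apply (F2) to the sinks of the other half. Their weight is at most $\sigma_i$ by (F1). So each of the $2j$ active experts gains at most $6\sigma_i/k$ in this pass. Altogether $v\le14j\zeta/k$, and hence
$$\nu v\le14q\zeta/k\le\zeta/2.\tag{D.4}$$

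Let $\mu$ and $\mu'$ be the weight of the active experts at the start and at the end of the block. Let $x$ be the weight of the selected side at the start. At the end of the attack, this side has weight $x+\mu'-\mu-v$. By (F1), each of the $\nu$ attack passes costs at least that much.

The frozen experts have weight at most $m-j$, so $\mu'\ge j-\sigma_{\nu+1}$. Thus (D.3) gives $\zeta\ge\nu(j-\mu')$. Together with (D.4), this shows that the block costs at least
$$\begin{aligned}\nu(x+\mu'-\mu-v)+\zeta&\ge\nu(x+\mu'-\mu)+\frac\nu2(j-\mu')\\&=\frac q2+\nu\Big(x-\frac\mu2\Big)+\frac\nu2(\mu'-\mu).\end{aligned}$$
The middle term has mean zero, because the coin is independent of the weights at the start of the block. Over a phase, the last term telescopes to at least $-\nu j=-q$. The expected loss of GD in each phase is therefore at least $qN/2-q$.

Subtracting (D.2) and summing over the phases, the expected regret is at least
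$$Sq\Big(\tfrac14\sqrt{N/3}-1\Big)\ge\tfrac18Sq\sqrt{N/3}=\Omega(\sqrt{qSB})=\Omega(\sqrt{kB\Lambda}).$$
The coins are independent of the random bits of the rule. Hence some fixed outcome of the coins attains this bound. ∎

## Appendix E. Proof of Theorem 4.2

We keep the conventions and parameters from the start of Appendix D. Since $m\ge2$, we have $2j_1\le m$. Let $H=q\lfloor B/(2qS)\rfloor$, so that $H\ge B/(4S)\ge k/12$. Let $A$ be the least multiple of $q$ that is at least $7\sqrt{kH}$. Then $2k\le A\le8\sqrt{kH}$.

**The sequence.** In phase $s$, write $j=j_s$. There is a *cluster* of $K=k+j$ experts, together with $j$ *chasers* and $m-2j$ *frozen* experts. The cluster is hit in passes, which may be interrupted by hits on chasers.

The *level* is the number of cluster passes completed so far in all phases. It equals the total loss of the next cluster expert to be hit. The *lag* of a chaser is the level minus its total loss. The *next chaser* is one with the largest lag, and we denote this lag by $D$.

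In each trial, let $\beta$ and $\omega$ be the *expected* weights of the next cluster expert and of the next chaser. The expectation is over the random bits of the rule, so the following prescription defines a deterministic sequence:

> If $D\ge1$ and $\omega\ge\frac12$, hit the next chaser. Otherwise hit the next cluster expert.

The phase ends on completion of a pass, as soon as it contains $H/j$ passes or $D=A/j$. Then $j_s-j_{s+1}$ chasers and equally many cluster experts become frozen.

The lags of the chasers are non-negative and differ by at most one. In particular, each phase is finite. The value $D$ increases only when a pass is completed, and then by one. It is less than $A/j$ at the start of each phase, so $0\le D\le A/j$ throughout.

**A linear inequality.** Suppose that $i$ cluster experts have been hit in the current pass. Put $x=ij/A$, and note that $x\le j$ because $i<K\le A$. We claim that
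$$K\beta+j\omega\ge2j+x(\omega-\beta).\tag{E.1}$$
By linearity, it suffices to prove this for the weights $\hat\beta$ and $\hat\omega$ that result from any one rate $\eta\ge0$.

An expert with total loss $L$ has weight $\operatorname{clip}(\theta-\eta L)$, with the same $\theta$ for all experts. Thus $\hat\omega\ge\hat\beta$, all chasers have weight at most $\hat\omega$, and all cluster experts have weight at most $\hat\beta$. The cluster and the chasers together have weight at least $2j$. This proves the claim if $\hat\omega=\hat\beta$.

Otherwise $j/K\le\hat\beta<1$. The $i$ experts already hit then have weight $\hat\beta-\min\{\hat\beta,\eta\}$, so
$$K\hat\beta+j\hat\omega\ge2j+i\min\{\hat\beta,\eta\}.$$
We have $\hat\omega-\hat\beta\le\eta D\le\eta A/j$ and $\hat\beta\ge j/K\ge j/A$. Hence $\min\{\hat\beta,\eta\}\ge\frac jA(\hat\omega-\hat\beta)$, which proves (E.1).

**Loss of FRL-GD.** Whenever a cluster expert is hit,
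$$K\beta\ge\tfrac32j+\tfrac14x.\tag{E.2}$$
To see this, recall that $j\le K/8$. If $D=0$, then $\omega=\beta$, and (E.1) gives $K\beta\ge\frac{16}9j\ge\frac74j$, which suffices. If $\omega<\frac12$, then (E.1) gives $(K+x)\beta\ge2j-(j-x)\omega\ge(3j+x)/2$, and so
$$K\beta\ge\frac{3j+x}2\Big(1-\frac xK\Big)\ge\frac{3j+x}2-\frac{2jx}K\ge\frac32j+\frac14x.$$
Divide (E.2) by $K$ and sum over $i=0,\dots,K-1$. This shows that a pass has expected cost at least $\frac32j+\frac{jk}{8A}$. A hit on a chaser has expected cost at least $\frac12$.

**The regret.** Let $P_s$ be the number of passes in phase $s$, let $J=\sum_sj_sP_s$, and let $J'$ be the number of hits on chasers. Then $J-J'\ge0$ is the sum of the lags of all chasers at the moments when they become frozen.

We compare with the $m$ experts that are frozen at the end. They include all chasers, and exactly $j_s$ members of the cluster of phase $s$. Their loss is $J+J'\le2SH\le B$, so the sequence has budget $B$. The expected regret is at least
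$$\Big(\frac32+\frac k{8A}\Big)J+\frac{J'}2-(J+J')=\frac k{8A}\sum_sj_sP_s+\frac{J-J'}2.$$

A phase with $H/j$ passes contributes $kH/(8A)$ to the first term. Any other phase ends with $D=A/j$. At least $j/2$ chasers are then frozen, each with lag at least $A/j-1\ge A/(2j)$. Such a phase contributes at least $A/8$ to the second term.

In both cases the contribution is at least $\sqrt{kH}/64$. The expected regret is therefore at least
$$\frac{S\sqrt{kH}}{64}\ge\frac{\sqrt{kBS}}{128}=\Omega(\sqrt{kB\Lambda}).\qquad∎$$
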